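# One Input per Color: Strong Structural Controllability of Random Colored Structured Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a colored structured system, entries of the system matrices that share a color are unknown but equal. We ask how many inputs a typical system with $k$ colors needs in order to be controllable for all admissible real values of the colors. Suppose that the entries of $[A\ B]$ are drawn independently from a fixed distribution of full support on zero and the $k$ colors, and that at least one color is required to be nonzero. As the state dimension $n$ grows, the probability of strong structural controllability then tends to one with $k$ or more inputs, and to zero with fewer. Sufficiency persists for dense patterns with independent entries when $k$ is as large as a small multiple of $n$, with exponentially small failure probability. For equiprobable colors at fixed density, a number of inputs proportional to $k$ is necessary for all $k\le n$. On the same dense random patterns, the rank and color change tests of Jia, Trentelman, Charalampidis and Camlibel require $n-O(\log n)$ inputs.

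**Index Terms.** Strong structural controllability, colored pattern matrices, random networks, random matrices.

## I. Introduction

A system $\dot x=Ax+Bu$ whose matrices are known only through a pattern is strongly structurally controllable if every realization of the pattern is controllable [1]. When the unknown entries vary independently, this property is rare [2]. Jia, Trentelman, Charalampidis and Camlibel [3], extending [4], introduced colored structured systems, in which entries of the same color must be equal. They gave sufficient algebraic and graph-theoretic conditions, with examples in which the equalities make a system controllable.

Those examples rely on carefully placed zeros and cancellations. Do equalities also help a pattern that has not been designed, and by how much? We show that a dense random pattern with a fixed number of colors needs exactly one input per color, however many states it has.

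The closest earlier work treats a single random numerical system. O'Rourke and Touri [5] proved Godsil's conjecture on the controllability of random graphs. Luh and O'Rourke [6, Corollary 1.18] proved that a dense random digraph with one random input vector is controllable with probability $1-o(1)$, which is the one-color case of our result. They obtained exponential bounds for centered subgaussian matrices [6, Remark 1.15].

With two or more colors, one must handle a continuum of systems whose parameters are chosen after the pattern has been seen. A dimension count suggests the answer, but proves neither half of it. Zero–one coefficient matrices need not be generic, and an uncontrollable complex realization need not be real.

The contributions are as follows.

1. We prove a full row rank theorem for discrete random matrices of linear forms. It shows that $k$ inputs suffice for dense independent patterns, for $k$ up to a small multiple of $n$. Even for $k=1$, it makes the failure probability for digraphs in [6] exponentially small.
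2. For fixed $k$ and identically distributed entries, we show that with $k-1$ inputs there is, with high probability, an uncontrollable real realization.
3. For a growing number $k\le n$ of equiprobable colors at fixed density, we prove a lower bound of order $k$. If $n-1$ is a power of two, the bound improves to $(1-o(1))k$ for $k=o(n)$, and to exactly $k$ for $k=o(n^{1/7})$.
4. We show that the tests of [3] fail on dense random patterns unless the number of inputs is at least $n-O(\log n)$.

The first result adapts the swapping method of Kahn, Komlós and Szemerédi [7], in the form given by Tao and Vu [8], from linear subspaces to chains of algebraic varieties. Kozma and Zeitouni [9] earlier combined Bézout's theorem with anticoncentration for polynomials in a fixed number of variables. The second result uses a Gaussian power series in several variables. It is modeled on the one-variable series that Tao [10] found for outlier eigenvalues.

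Section II collects preliminaries, and Section III states the problem and the main theorem. Section IV proves the rank theorem. Sections V and VI treat sufficiency and necessity, and Section VII concludes. Three proofs are deferred to the Appendix.

## II. Preliminaries

We write $\mathbf 1$ for an all-ones vector, $e_i$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean or operator norm. *With high probability* means with probability tending to one as $n\to\infty$. We will use the estimate

$$\sum_{i\le t}\binom Ni\le (eN/t)^t\le e^{2\sqrt{tN}},\qquad 1\le t\le N. \tag{1}$$

### A. Colored structured systems

Consider $n$ states, $m\ge1$ inputs and colors $1,\dots,k$. Each color is either a $\ast$-color or a $?$-color, and we assume throughout that there is at least one $\ast$-color. A *pattern* is an array $\chi\in\{0,1,\dots,k\}^{n\times(n+m)}$. For a vector $c$ of color values, put $c_0=0$ and

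$$[A(c)\ \ B(c)]_{ij}=c_{\chi_{ij}}.$$

A vector $c\in\mathbb R^k$ is *admissible* if $c_a\neq0$ for every $\ast$-color $a$. As in [3], the pattern is called *controllable* if $(A(c),B(c))$ is controllable for every admissible $c$.

### B. Varieties and hyperplane sections

Let $X=\mathbb P^{n-1}\times\mathbb P^d$ over $\mathbb C$, with points $(z,x)$. In the Segre embedding, bilinear forms in $(z,x)$ define hyperplanes, and $X$ has degree

$$D=\binom{n-1+d}{d}.$$

A *variety* is a nonempty irreducible closed subset of $X$. We say that $Z$ *descends from a variety $Z_0$ along* the bilinear forms $(f_1,\dots,f_r)$ if there is a chain $Z_0\supset Z_1\supset\dots\supset Z_r=Z$ with the following property: $f_i$ does not vanish identically on $Z_{i-1}$, and $Z_i$ is an irreducible component of $Z_{i-1}\cap\{f_i=0\}$.

**Lemma 1.**

(a) At most $\deg Z_0$ varieties descend from $Z_0$ along $(f_1,\dots,f_r)$. Each has dimension $\dim Z_0-r$.

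(b) Suppose that $f_1,\dots,f_r$ vanish on a variety $Y\subseteq Z_0$. Then there are $J\subseteq\{1,\dots,r\}$ and a variety $Z\supseteq Y$ such that $Z$ descends from $Z_0$ along $(f_j)_{j\in J}$ and all of $f_1,\dots,f_r$ vanish on $Z$.

*Proof.* The components of a proper hyperplane section of a variety have dimension one less, and their degrees sum to at most its degree. Induction gives (a). For (b), take the forms in order. Skip a form if it vanishes on the current variety. Otherwise pass to a component of the section that contains $Y$. ∎

### C. Two anticoncentration estimates

A random element is *$\alpha$-spread* if it takes no value with probability greater than $1-\alpha$. If $\xi$ has independent $\alpha$-spread coordinates and $H$ is a subspace of codimension $r$, then

$$\Pr(\xi\in H)\le(1-\alpha)^r. \tag{2}$$

Indeed, on $H$ some $r$ coordinates are determined by the others. This observation is due to Odlyzko [11].

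The next lemma is a variant of the comparison inequalities in [7], [8], which rest on the Fourier method of Halász [12]. Put $\mu=1/(4\cdot66^2)$. The *lazy version* of a random vector $\xi$ is $\tilde\xi=\omega(\xi'-\xi'')$. Here $\xi',\xi''$ are copies of $\xi$, the variable $\omega$ is Bernoulli with mean $\mu$, and the three are independent. If $\xi$ is $\alpha$-spread, then $\tilde\xi$ is $\mu\alpha$-spread.

**Lemma 2.** Let $\xi_1,\dots,\xi_n$ be independent, finitely supported random elements of a complex vector space, at least $s$ of which are $\alpha$-spread. Then independent lazy versions satisfy

$$\Pr\Big(\sum_i\xi_i=0\Big)\le\frac1{66}\Pr\Big(\sum_i\tilde\xi_i=0\Big)+e^{-2\mu\alpha s}.$$

The proof is in Appendix A.

## III. Problem formulation

We consider random patterns with independent entries $\chi_{ij}$. Such a pattern is called

- *$\alpha$-dense* if each entry is zero with probability at least $\alpha$ and is a $\ast$-color with probability at least $\alpha$;
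- *i.i.d. with law $(p_0,\dots,p_k)$* if $\Pr(\chi_{ij}=a)=p_a>0$ for all $i,j,a$;
- *uniform with density $p\in(0,1)$* if it is i.i.d. with $p_0=1-p$ and $p_1=\dots=p_k=p/k$.

The first model is broad. For instance, one may assign $\ast$-colors to all positions in any way whatsoever and then erase each entry with probability $1/2$.

**Problem 3.** For which numbers $m$ of inputs is a random pattern with $k$ colors controllable with high probability?

For fixed $k$ and i.i.d. entries, the following theorem gives a complete answer.

**Theorem 4.** Fix $k$, $m$ and positive probabilities $p_0,\dots,p_k$. For an i.i.d. pattern with this law,

$$\lim_{n\to\infty}\Pr(\chi\text{ is controllable})=\begin{cases}1&\text{if } m\ge k,\\ 0&\text{if } m<k.\end{cases}$$

**Example 5.** Neither half has a deterministic counterpart. A directed path driven at its first vertex is controllable with one input, even when all $n$ nonzero entries have distinct $\ast$-colors. A pattern with two equal rows is never controllable, however many inputs it has.

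## IV. Full row rank of random matrices of linear forms

Define

$$\mathcal E(n,d,\alpha)=\exp\big(4\sqrt{dn}-10^{-8}\alpha^3n\big).$$

For fixed $\alpha$, this is exponentially small in $n$ when $d\le10^{-18}\alpha^6n$. We have not optimized the constants.

**Theorem 6.** Let $d\ge1$ and $0<\alpha<1$. Let $M$ be an $n\times(n+d)$ matrix of independent random linear forms on $\mathbb C^{d+1}$, each taking finitely many values. Let $U$ be the set of $x$ for which every $M_{ij}(x)$ is $\alpha$-spread. Then

$$\Pr\big(\operatorname{rank}M(x)<n\text{ for some }x\in U\big)\le\mathcal E(n,d,\alpha).$$

We first fix notation for the proof. Put $\delta=(\alpha/100)^2$. The bound exceeds one if $d>\delta n$, so assume $d\le\delta n$. In particular, $n\ge10^4$. Put

$$s=\lceil\delta n\rceil\le2\delta n,\qquad q=\lceil n/2\rceil,\qquad\rho_0=2e^{-2\mu\alpha\delta n}.$$

By (1), $D\le e^{3\sqrt{dn}}$. The columns of $M$ define independent bilinear forms

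$$h_j(z,x)=\sum_iz_iM_{ij}(x).$$

Let $\mathcal Z_r\subseteq X$ be the common zero set of $h_1,\dots,h_r$. For a variety $Y$, let

$$\rho(Y)=\max_j\Pr(h_j\text{ vanishes on }Y).$$

We call $Y$

- *relevant* if it contains a point $(z,x)$ with $x\in U$;
- *wide* if it contains such a point at which $z$ has more than $s$ nonzero entries;
- *heavy* if $\rho(Y)>\rho_0$.

These properties are not random. We need three lemmas.

**Lemma 7.** Let a variety $Z$ of codimension $r$ contain a point $(z^0,x^0)$. Let $\xi_1,\dots,\xi_n$ be independent random linear forms whose values at $x^0$ are $\beta$-spread. Then $\sum_iz_i\xi_i(x)$ vanishes on $Z$ with probability at most $(1-\beta)^{\max(1,\,n-r)}$.

*Proof.* The fiber of $Z$ over $x^0$ is nonempty, so its dimension is at least $\dim Z-d=n-1-r$. It therefore spans a subspace of $\mathbb C^n$ of dimension at least $\max(1,n-r)$. The vector $(\xi_i(x^0))_i$ must annihilate this subspace. Apply (2). ∎

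**Lemma 8.** With probability at least $1-e^{-\alpha n/8}$, every relevant variety contained in $\mathcal Z_q$ is wide.

*Proof.* Otherwise $\mathcal Z_q$ contains a point $(z,x)$ with $x\in U$ and with $z$ supported in a set $S$ of size $s$. Let $X_S\cong\mathbb P^{s-1}\times\mathbb P^d$ be the corresponding variety. Its degree is at most $D$, and its dimension is at most $3\delta n$.

By Lemma 1(b), some relevant $Z\subseteq\mathcal Z_q$ descends from $X_S$ along $(h_j)_{j\in J}$, where $J\subseteq\{1,\dots,q\}$ and $|J|\le3\delta n$. Fix $S$ and $J$, and condition on these forms. There are at most $D$ candidates for $Z$. At least $n/4$ of the forms $h_1,\dots,h_q$ remain, and by Lemma 7 each vanishes on a given candidate with probability at most $1-\alpha$. By (1), the total probability is at most

$$e^{2\sqrt{2\delta}\,n}\,e^{2\sqrt{3\delta}\,n}\,e^{3\sqrt\delta\,n}\,e^{-\alpha n/4}\le e^{10\sqrt\delta\,n-\alpha n/4}\le e^{-\alpha n/8}.\qquad∎$$

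The next lemma is the central step. We replace half of the equations by lazy ones, which are much more likely to vanish on a heavy variety. The degree bound of Lemma 1 survives this replacement, so heavy components must be rare.

**Lemma 9.** Let $q\le r<n+d$. The expected number of wide, heavy components of $\mathcal Z_r$ of codimension $r$ is at most $2nD\,2^{-n}$.

*Proof.* Only finitely many varieties can occur as components. Fix a column index $j$. Let $\mathcal Y$ consist of those possible components that are wide, heavy and of codimension $r$, and for which the maximum in $\rho(Y)$ is attained at $j$. For $Y\in\mathcal Y$, let $E_Y$ be the event that $Y$ is a component of $\mathcal Z_r$.

Let $\tilde h_1,\dots,\tilde h_q$ be independent copies of $\sum_iz_i\tilde M_{ij}(x)$, formed from independent lazy versions and independent of $M$. Let $F_Y$ be the event that some variety containing $Y$ descends from $X$ along $(\tilde h_1,\dots,\tilde h_q)$. We claim that

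$$\Pr(F_Y)\ge(32\rho(Y))^q. \tag{3}$$

Apply Lemma 2 to the forms $z_iM_{ij}(x)$, taken modulo the forms vanishing on $Y$. Since $Y$ is wide, evaluation at a suitable point shows that at least $s$ of them are $\alpha$-spread. Since $Y$ is heavy, $e^{-2\mu\alpha s}\le\rho(Y)/2$. Hence each lazy form vanishes on $Y$ with probability at least $33\rho(Y)$.

On the other hand, let $Z\supseteq Y$ have codimension less than $q$. By Lemma 7, a lazy form vanishes on $Z$ with probability at most

$$(1-\mu\alpha)^{n/2}\le\rho_0<\rho(Y).$$

So at each of the $q$ steps, with conditional probability at least $32\rho(Y)$, the next lazy form vanishes on $Y$ but not on the current variety. We then pass to a component of the section containing $Y$, chosen by a fixed rule. This proves (3).

Suppose that both $E_Y$ and $F_Y$ occur. Apply Lemma 1(b) to the variety supplied by $F_Y$ and to $h_1,\dots,h_r$. The resulting variety lies between $Y$ and $\mathcal Z_r$, so it equals $Y$. By counting dimensions, there is a set $J\subseteq\{1,\dots,r\}$ of size $r-q$ for which the following event $G_{Y,J}$ occurs:

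$$Y\text{ descends from }X\text{ along }\big(\tilde h_1,\dots,\tilde h_q,(h_i)_{i\in J}\big).$$

The $q$ forms $h_i$ with $i\le r$ and $i\notin J$ also vanish on $Y$. For fixed $J$, they are independent of $G_{Y,J}$. Since $E_Y$ and $F_Y$ are independent,

$$\Pr(E_Y)\Pr(F_Y)\le\rho(Y)^q\sum_J\Pr(G_{Y,J}).$$

Lemma 1(a) gives $\sum_Y\Pr(G_{Y,J})\le D$ for each $J$. Together with (3), this yields

$$\sum_{Y\in\mathcal Y}\Pr(E_Y)\le32^{-q}\,2^{n+d}D\le2^{-n}D.$$

Finally, sum over the at most $2n$ choices of $j$. ∎

*Proof of Theorem 6.* Suppose that $M(x)$ loses rank at some $x\in U$. Then $\mathcal Z_{n+d}$ has a relevant component. Its codimension cannot be $n+d$, because $\dim X=n+d-1$.

Let $r\ge0$ be the smallest index for which $\mathcal Z_{r+1}$ has a relevant component $Y'$ of codimension different from $r+1$. Let $Y\supseteq Y'$ be a component of $\mathcal Z_r$. Then $Y$ is relevant and has codimension $r$. Since $Y'$ is a component of $Y\cap\{h_{r+1}=0\}$, the form $h_{r+1}$ must vanish on $Y$.

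By Lemma 1, each $\mathcal Z_r$ has at most $D$ components of codimension $r$, and they are independent of $h_{r+1}$. Hence the probability that the above happens with a non-heavy $Y$ is at most $2nD\rho_0$.

If $Y$ is heavy, then $r\ge q$, since otherwise Lemma 7 gives $\rho(Y)\le(1-\alpha)^{n/2}\le\rho_0$. Lemmas 8 and 9 cover this case. As $2\mu\delta\ge10^{-8}\alpha^2$, the total probability is at most

$$2nD\rho_0+e^{-\alpha n/8}+4n^2D\,2^{-n}\le9n^2D\,e^{-10^{-8}\alpha^3n}.$$

The theorem follows because $9n^2\le e^{\sqrt n}$ for $n\ge10^4$. ∎

**Remark 10.** If all coefficients of the $M_{ij}$ are independent uniform signs, then $U=\mathbb C^{d+1}\setminus\{0\}$ for $\alpha=1/2$. By [13, Theorem 14.3.1], a loss of rank at a nonzero point is equivalent to the vanishing of the hyperdeterminant. Thus a random sign tensor of format $(d+1)\times n\times(n+d)$ has zero hyperdeterminant with probability at most $\mathcal E(n,d,1/2)$.

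## V. Sufficiency of one input per color

**Theorem 11.** An $\alpha$-dense pattern with $k$ colors and $m\ge k$ inputs is controllable with probability at least $1-\mathcal E(n,k,\alpha)$.

*Proof.* Discard all but $k$ inputs. Apply Theorem 6 with $d=k$, $x=(\lambda,c)$ and

$$M(x)=[A(c)-\lambda I\ \ B(c)].$$

For admissible $c$, each $c_{\chi_{ij}}$ is zero with probability at least $\alpha$ and nonzero with probability at least $\alpha$. So it is $\alpha$-spread, and remains so after subtracting $\lambda$. Hence $(\lambda,c)\in U$ for every $\lambda\in\mathbb C$, and the Hautus test applies. ∎

The bound is strong enough to cover all choices of leaders in a network at once.

**Corollary 12.** Let $A(c)$ come from an $\alpha$-dense $n\times n$ pattern with $k<n$ colors. With probability at least $1-\binom nk\mathcal E(n-k,k,\alpha)$, the pair $(A(c),[e_i]_{i\in L})$ is controllable for every admissible $c$ and every set $L$ of $k$ vertices.

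*Proof.* Let $S$ be the complement of $L$. By the Hautus test, the pair is controllable if and only if $(A_{SS}(c),A_{SL}(c))$ is. Apply Theorem 11 and sum over $L$. ∎

By (1), this probability is exponentially close to one when $k/n$ is below a constant depending on $\alpha$.

We now compare with [3]. One of the two conditions of [3, Theorem 5] can be stated as follows.

**(T)** The matrix $[\bar A\ \ B(c)]$ has full row rank whenever $c$ is admissible, $\bar A$ is real and agrees with $A(c)$ off the diagonal, and $\bar A_{ii}\ne0$ for all $i$ with $\chi_{ii}=0$.

The colorability condition of [3, Theorem 18] implies (T).

**Proposition 13.** For an $\alpha$-dense pattern with $m\le n$, condition (T) holds with probability at most $n(m+1)(1-\alpha)^{n-m}$.

*Proof.* Take $c=\mathbf 1$ and write $A,B$ for the resulting matrices. By (2), a given column $A_j$ lies in $\operatorname{im}B$ with probability at most $(1-\alpha)^{n-m}$. If $e_j\in\operatorname{im}B$, then some column of $B$ lies in the span of $e_j$ and the other columns. This has probability at most $m(1-\alpha)^{n-m}$.

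If none of these events occurs, a generic real $z$ with $z^TB=0$ has $z_j\ne0$ and $z^TA_j\neq0$ for all $j$. Put $\bar A=A-\operatorname{diag}(z^TA_j/z_j)$. This matrix is allowed in (T), and $z^T[\bar A\ \ B]=0$. ∎

For example, with three equiprobable colors at fixed density, three inputs suffice with high probability, whereas the tests of [3] are inconclusive even with $0.99n$ inputs.

## VI. Necessity of one input per color

We now look for uncontrollable *real* realizations of i.i.d. patterns. The idea is to choose color values whose mean is of order $n^{-1/2}$. The mean then creates a real eigenvalue outside the bulk of the spectrum, with an explicit left eigenvector.

Let $\sigma(c)=\sum_ap_ac_a$ and $u=n^{-1/2}\mathbf 1$, and center the system matrices:

$$W(c)=n^{-1/2}\big(A(c)-\sigma(c)\mathbf 1\mathbf 1^T\big),\qquad V(c)=B(c)-\sigma(c)\mathbf 1\mathbf 1^T.$$

Where $I-W(c)$ is invertible, define

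$$y(c)^T=u^T(I-W(c))^{-1},\qquad F(c)=V(c)^Ty(c)\in\mathbb R^m.$$

**Lemma 14.** The pair $(A(c),B(c))$ is uncontrollable if $I-W(c)$ is invertible and

$$\mathbf 1+F(c)=0,\qquad\sigma(c)\,u^Ty(c)=n^{-1/2}. \tag{4}$$

*Proof.* The second equation says that $\sigma y^T\mathbf 1=1$. Hence $y\neq0$, and

$$y^TA=\mathbf 1^T+\sqrt n\,(y-u)^T=\sqrt n\,y^T,\qquad y^TB=\mathbf 1^T+F^T=0.\qquad∎$$

### A. A fixed number of colors

Fix the law, and let $k\ge2$ and $m=k-1$. The covariance

$$\langle c,c'\rangle=\sum_ap_ac_ac_a'-\sigma(c)\sigma(c')$$

is an inner product on $\mathbb R^k$, because all $p_a$, including $p_0$, are positive. Write $|c|$ for its norm.

Choose orthonormal coordinates $(t,\tau)\in\mathbb R^m\times\mathbb R$ in which $\sigma=\sigma_0\tau$ with $\sigma_0>0$. The hyperplane $\ker\sigma$ contains a vector all of whose color values are nonzero. We take the first basis vector to be of this kind.

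In these coordinates, define

$$G(t,\tau)=\sum_{\nu\in\mathbb Z_{\ge0}^k\setminus\{0\}}\sqrt{\frac{(\nu_1+\dots+\nu_k)!}{\nu_1!\cdots\nu_k!}}\;g_\nu\,(t,\tau)^\nu,$$

where the $g_\nu$ are independent standard Gaussian vectors in $\mathbb R^m$. By Cauchy–Schwarz in each degree and Borel–Cantelli, the series almost surely converges locally uniformly in the open unit ball. Its $m$ components are independent, each with covariance $\langle c,c'\rangle/(1-\langle c,c'\rangle)$.

**Lemma 15.** Fix $R<1$ and let $K=\{c:|c|\le R\}$. There are events $\Omega_n$, determined by the pattern of $A$ and of probability tending to one, on which $I-W(c)$ is invertible for all $c\in K$. Put $y=u$ outside $\Omega_n$. Then $\sup_K|u^Ty-1|\to0$ in probability, and $F$ converges in law to $G$ in $C(K,\mathbb R^m)$.

The proof is in Appendix B.

Next we show that $\mathbf 1+G$ almost surely has a zero that survives perturbation. For $0\le b<1$ and $s\in\mathbb R^m$ with $\|s\|\le1/2$, let

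$$\phi_b(s)=\frac{\big(s_1+b,\ \sqrt{1-b^2}\,s_2,\ \dots,\ \sqrt{1-b^2}\,s_m\big)}{1+bs_1}.$$

These maps are hyperbolic isometries. Our use of them parallels the invariance of hyperbolic Gaussian analytic functions [14]. Direct calculation gives

$$1-\phi_b(s)^T\phi_b(s')=\frac{(1-b^2)(1-s^Ts')}{(1+bs_1)(1+bs_1')}. \tag{5}$$

A *cell* is a set

$$\{(\phi_b(s),\tau):\|s\|\le1/2,\ |\tau|\le\eta\},$$

with $b$ and $\eta>0$ rational, that lies in the open unit ball and on which no color value vanishes. A continuous function $f$ is *outward* on this cell if

$$s^T\big(\mathbf 1+f(\phi_b(s),\tau)\big)>0\qquad\text{for all }\|s\|=1/2,\ |\tau|\le\eta.$$

**Lemma 16.** Almost surely, $G$ is outward on some cell.

*Proof.* Let $\hat G(t)=g_0+G(t,0)$, where $g_0$ is a further independent standard Gaussian vector. Each component of $\hat G$ has covariance $1/(1-t^Tt')$. Define

$$T_b(f)=\min_{\|s\|=1/2}\frac{\sqrt{1-b^2}}{1+bs_1}\,s^Tf(\phi_b(s)).$$

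By (5), the law of $T_b(\hat G)$ does not depend on $b$.

The linear part of $\hat G$ is given by a standard Gaussian $m\times m$ matrix, independent of the rest of the series. This matrix is close to any prescribed large multiple of $I$ with positive probability. Hence $\Pr(T_0(\hat G)\ge1)>0$. By the reverse Fatou lemma, the event

$$\limsup_{j\to\infty}T_{1-1/j}(\hat G)\ge1 \tag{6}$$

has positive probability.

Adding a polynomial to $f$ changes $T_b(f)$ by $O(\sqrt{1-b^2})$. Thus (6) is a tail event of the $g_\nu$, and it has probability one by Kolmogorov's zero–one law. For the same reason, (6) remains true with $\mathbf 1+G(\cdot,0)$ in place of $\hat G$.

As $b\to1$, the points $\phi_b(s)$ converge uniformly to the first basis vector, whose color values are nonzero. So we can choose a large $j$ with $T_{1-1/j}(\mathbf 1+G(\cdot,0))>0$, and then a small rational $\eta$ by continuity. ∎

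*Proof of Theorem 4.* The case $m\ge k$ follows from Theorem 11. Adding inputs preserves controllability, so it remains to treat $m=k-1$.

Let $\epsilon>0$. There are countably many cells. By Lemma 16, there is a finite family of cells such that $G$ is outward on one of them with probability greater than $1-\epsilon$. These cells lie in some ball $K$ as in Lemma 15, and being outward on one of them is an open condition in $C(K,\mathbb R^m)$.

Hence, for large $n$, the following hold with probability at least $1-2\epsilon$: the event $\Omega_n$ occurs, $u^Ty\ge1/2$ on $K$, and $F$ is outward on one of the cells. For that cell, put $c=(\phi_b(s),\tau)$ and consider

$$\Psi(s,\tau)=\big(\mathbf 1+F(c),\ \ \sigma_0\tau\,u^Ty(c)-n^{-1/2}\big)$$

on the cylinder $\|s\|\le1/2$, $|\tau|\le\eta$.

Where $\|s\|=1/2$, the first component has positive inner product with $s$. Where $\tau=\pm\eta$, the second component has the sign of $\tau$, provided $n$ is large. So the straight-line homotopy from $\Psi$ to the identity has no zero on the boundary. Therefore $\Psi$ has Brouwer degree one, and has a zero.

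This zero gives an admissible solution of (4). By Lemma 14, the pattern is not controllable. ∎

### B. A growing number of colors

**Theorem 17.** Consider a uniform pattern with density $p$.

(a) There are constants $C,\beta>0$, depending only on $p$, such that for $k\le n$ and $1\le m\le\beta k$ the pattern is controllable with probability at most $Ce^{-\beta k}$.

(b) Suppose that $1\le m<k$ and that $\binom{n+m}{m+1}$ is odd. Then the pattern is controllable with probability at most $k\,\mathcal E(n,m,\alpha)$, where $\alpha=\min\{1-p,\ p(k-m)/k\}$.

*Proof.* Part (a) is proved in Appendix C. For (b), we use the Hopf–Stiefel theorem [15]: if a bilinear map $\mathbb R^a\times\mathbb R^b\to\mathbb R^N$ vanishes only when one of its arguments does, then $\binom Ni$ is even for $N-a<i<b$.

Let $\Lambda\subseteq\mathbb R^k$ consist of the vectors $(f(1),\dots,f(k))$, where $f$ is a real polynomial of degree at most $m$. Then $\dim\Lambda=m+1$. Apply the theorem to

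$$\mathbb R^n\times(\mathbb R\times\Lambda)\to\mathbb R^{n+m},\qquad(z,(\lambda,c))\mapsto z^T[A(c)-\lambda I\ \ B(c)],$$

with $i=m+1$. For every pattern, we obtain a zero with $z\ne0$ and $(\lambda,c)\ne0$. Necessarily $c\neq0$, and $(A(c),B(c))$ is uncontrollable.

It remains to exclude $c_a=0$ for each color $a$. A nonzero vector in the complexification of $\Lambda$ has at least $k-m$ nonzero entries, so it makes all matrix entries $\alpha$-spread. The complex pairs $(\lambda,c)$ with $c$ in this complexification and $c_a=0$ form a space of dimension $m+1$. By Theorem 6 with $d=m$, the probability of a loss of rank at such a pair with $c\ne0$ is at most $\mathcal E(n,m,\alpha)$. Sum over $a$. ∎

**Corollary 18.** Consider uniform patterns of fixed density in which all colors are $\ast$-colors. Let $n\to\infty$ with $n-1$ a power of two.

(a) If $k=o(n^{1/7})$, then with high probability $k$ inputs suffice and $k-1$ do not.

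(b) If $k=o(n)$ and $\epsilon>0$ is fixed, then with high probability $k$ inputs suffice and $\lfloor(1-\epsilon)k\rfloor$ do not.

*Proof.* Sufficiency is Theorem 11. By Lucas' theorem, $\binom{n+m}{m+1}$ is odd whenever $m+1<n-1$, so Theorem 17(b) applies. In case (a), $\alpha$ is of order $1/k$ and $\sqrt{kn}=o(n/k^3)$. In case (b), $\alpha$ is bounded away from zero. ∎

## VII. Conclusion

For dense i.i.d. patterns with a fixed number $k$ of colors, strong structural controllability sets in at exactly $k$ inputs. Sufficiency extends to linearly many colors and to independent entries that are not identically distributed. The tests of [3] miss these systems because they treat the diagonal entries as $n$ additional free parameters.

For growing $k$, we have proved exact necessity only under a parity condition and for $k=o(n^{1/7})$. For general $n$, our lower bound is sharp only up to a constant factor. Closing this gap remains open. So does the case of symmetric patterns, where the columns are no longer independent.

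## Appendix

### A. Proof of Lemma 2

The values of the $\xi_i$ generate a free abelian group of finite rank. Its dual is a torus, on which we integrate with respect to the Haar probability measure $\operatorname{mes}$. Let $\varphi_i$ be the characteristic function of $\xi_i$, and put $\psi_i=1-|\varphi_i|^2$ and $\psi=\sum_i\psi_i$. Let $S(v)=\{\psi\le v\}$. Fourier inversion gives

$$\Pr\Big(\sum\xi_i=0\Big)\le\int e^{-\psi/2}=\int_0^\infty e^{-v}\operatorname{mes}S(2v)\,dv,$$

$$\Pr\Big(\sum\tilde\xi_i=0\Big)=\int\prod_i(1-\mu\psi_i)\ge\int e^{-2\mu\psi}=\int_0^\infty e^{-v}\operatorname{mes}S\Big(\frac v{2\mu}\Big)\,dv.$$

For a character $\theta$, we have $\psi(\theta)=\frac12\sum_i\mathbb E|1-\theta(\xi_i'-\xi_i'')|^2$. By Minkowski's inequality, $\sqrt\psi$ is subadditive. Hence the 66-fold sumset of $S(2v)$ lies in $S(66^2\cdot2v)=S(v/(2\mu))$.

Moreover, $\int\psi=\sum_i\Pr(\xi_i'\ne\xi_i'')\ge\alpha s$. So $S(v/(2\mu))$ has measure less than one when $v<2\mu\alpha s$.

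Macbeath's theorem [16] states that $\operatorname{mes}(P+Q)\ge\min(1,\operatorname{mes}P+\operatorname{mes}Q)$ for nonempty compact subsets $P,Q$ of a torus. It follows that

$$66\operatorname{mes}S(2v)\le\operatorname{mes}S\big(v/(2\mu)\big)\qquad\text{for }v<2\mu\alpha s.$$

The remaining values of $v$ contribute at most $e^{-2\mu\alpha s}$ to the first integral. ∎

### B. Proof of Lemma 15

Constants here may depend on the law and on $R$.

*Uniform bounds.* We use the theorem of Bai and Yin [17], also stated in [10, Theorem 1.4]. If an $n\times n$ matrix $H$ has centered i.i.d. entries of variance one and finite fourth moment, then $\limsup_n\|(H/\sqrt n)^\ell\|\le\ell+1$ almost surely, for each fixed $\ell$.

Taking $\ell=1$ on a basis shows that, with high probability, $\|W(c)\|\le C|c|$ for all $c$. Now choose $\ell$ with $(\ell+1)R^\ell<1/4$. On the preceding event, $c\mapsto W(c)^\ell$ is Lipschitz on $K$ with a constant independent of $n$. Applying the theorem on a fixed finite net gives $\sup_K\|W(c)^\ell\|\le1/2$ with high probability.

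Let $\Omega_n$ be the event that both bounds hold. On it, $\|W(c)^j\|\le C\theta^j$ for all $j$ and all $c\in K$, with a constant $\theta<1$. Hence

$$y(c)=n^{-1/2}\sum_{\ell\ge0}\zeta_\ell(c),\qquad\zeta_\ell(c)^T=\mathbf 1^TW(c)^\ell, \tag{7}$$

with uniformly geometric tails. Also $\|y(c)\|\le C$, and the resolvent identity gives $\|y(c)-y(c')\|\le C|c-c'|$.

*Moments.* The entry $\zeta_\ell(c)_j$ equals $n^{-\ell/2}$ times a sum, over directed walks of length $\ell$ ending at $j$, of products of bounded centered entries. Entries on different directed edges are independent.

Consider a product of such sums, all ending at $j$, with fixed total length $L$. A tuple of walks contributes to the expectation only if each of its edges is used at least twice. Its union is connected and has at most $L/2$ edges, so it has at most $L/2$ vertices other than $j$. The expectation is therefore $O(1)$. In particular, $\mathbb E\|n^{-1/2}\zeta_\ell(c)\|_4^4=O(1/n)$.

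For two walks, a contribution of order one requires their union to be an oriented tree in which each edge is used exactly twice. A directed walk in such a tree cannot repeat an edge. So the two walks must be the same path, and

$$\mathbb E\,\zeta_\ell(c)_j\,\zeta_{\ell'}(c')_j\to\delta_{\ell\ell'}\langle c,c'\rangle^\ell.$$

Now consider the covariance of these products at two endpoints $j\ne j'$, and let $L$ be the total length of the four walks. A nonzero term requires that every edge be used at least twice and that the two pairs of walks share an edge. The union is then connected and has at most $L/2-1$ vertices other than $j,j'$. So the covariance is $O(1/n)$.

It follows that $n^{-1}\zeta_\ell(c)^T\zeta_{\ell'}(c')\to\delta_{\ell\ell'}\langle c,c'\rangle^\ell$ in $L^2$. By (7), for fixed $c,c'\in K$,

$$\|y(c)\|_\infty\to0,\qquad y(c)^Ty(c')\to\frac1{1-\langle c,c'\rangle}\qquad\text{in probability.} \tag{8}$$

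Since $y(0)=u$, this gives $u^Ty(c)\to1$. The Lipschitz bound makes the convergence uniform on $K$.

*The limit of $F$.* Condition on the pattern of $A$. The components $F_j(c)=\sum_iy_i(c)V_{ij}(c)$ are independent processes. Each is a sum of independent centered terms and has covariance $\langle c,c'\rangle\,y(c)^Ty(c')$. By (8) and Lindeberg's theorem, the finite-dimensional distributions of $F$ converge to those of $G$.

By Hoeffding's inequality and the bounds on $y$, the increment $F_j(c)-F_j(c')$ is subgaussian with parameter $C|c-c'|$. Since $F(0)=0$, Kolmogorov's criterion gives tightness in $C(K,\mathbb R^m)$. ∎

### C. Proof of Theorem 17(a)

Here $C$ denotes absolute constants. We will choose $\eta$, then $\epsilon$, then $\beta$, each sufficiently small in terms of $p$ and its predecessors. Note that $n\ge k\ge1/\beta$.

Let $k'=\lfloor k/2\rfloor$ and $Q=[-1,1]^{k'}\times[0,\epsilon/2]$. For $(w,\tau)\in Q$, put

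$$c(w,\tau)=\tau\mathbf 1+\epsilon\sum_{a=1}^{k'}(2+w_a)(e_{2a-1}-e_{2a}).$$

Then $\|c\|_\infty\le4\epsilon$ and $\sigma(c)=p\tau$. If $\tau>0$, no entry of $c$ vanishes. Let $L$ be the $m\times k'$ matrix with columns $V(e_{2a-1}-e_{2a})^Tu$. Then

$$\mathbf 1+F(c)=\epsilon Lw+H(w,\tau),\qquad H(w,\tau)=\mathbf 1+V(c(0,\tau))^Tu+V(c)^T(y(c)-u).$$

*Step 1: the image of the cube under $L$ contains the ball of radius $\eta\sqrt k$ about the origin.* Fix a unit vector $v\in\mathbb R^m$. Each entry $S$ of $L^Tv$ is a sum of independent centered terms, with $\mathbb ES^2=2p/k$ and

$$\mathbb ES^4\le3(2p/k)^2+2p/(kn)\le\big(3+1/(2p)\big)(2p/k)^2.$$

Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}$. Hence, for some $\eta=\eta(p)\in(0,1/3]$,

$$3\eta\sqrt k\le\mathbb E\|L^Tv\|_1\le\sqrt k.$$

Changing the $(i,j)$ entry of the pattern of $B$ changes $\|L^Tv\|_1$ by at most $2|v_j|/\sqrt n$. By the bounded differences inequality, a deviation of $\eta\sqrt k$ from the mean has probability at most $2e^{-\eta^2k/2}$.

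Take an $\eta/4$-net of the unit sphere with at most $(12/\eta)^m$ points. For small $\beta$, except with probability $2e^{-\eta^2k/4}$, we have $2\eta\sqrt k\le\|L^Tv\|_1\le2\sqrt k$ on the net. It follows that $\eta\sqrt k\le\|L^Tv\|_1\le4\sqrt k$ on the whole sphere. Since $\|L^Tv\|_1$ is the support function of $L[-1,1]^{k'}$, the claim follows.

*Step 2: the remainder satisfies $\sup_Q\|H\|\le C\epsilon^2\sqrt k$.* For a fixed sign vector $c$, the norm bound for matrices with independent bounded centered entries [18, Theorem 4.4.5] gives $\|W(c)\|\le C$, except with probability $2e^{-2n}$. By a union bound and convexity, $\|W(c)\|\le C\|c\|_\infty$ for all $c$, except with probability $2e^{-n}$.

Condition on such a pattern of $A$. For small $\epsilon$, the vector $y(c)$ is defined on $\|c\|_\infty\le4\epsilon$, and there

$$\|y(c)-y(c')\|\le C\|c-c'\|_\infty,\qquad\|y(c)-u\|\le C\epsilon\le1/2.$$

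Consider the process $v^TV(c)^T(y(c)-u)$, indexed by $\|v\|\le1$ and $\|c\|_\infty\le4\epsilon$. By Hoeffding's inequality, it has subgaussian increments for the metric

$$C\big(\epsilon^2\|v-v'\|+\epsilon\|c-c'\|_\infty\big).$$

The index set has diameter $O(\epsilon^2)$ in a normed space of dimension at most $2k$, and the process vanishes at $c=0$. Dudley's tail inequality [18, Theorem 8.1.6] therefore bounds its supremum by $C\epsilon^2\sqrt k$, except with probability $2e^{-k}$.

The vector $V(c(0,\tau))^Tu$ is affine in $\tau$. At each endpoint, its entries are independent, centered and subgaussian with parameter $C\epsilon$. So its norm is at most $C\epsilon(\sqrt m+\epsilon\sqrt k)$ for all $\tau$, except with probability $4e^{-\epsilon^2k}$. Finally, $\|\mathbf 1\|=\sqrt m\le\epsilon^2\sqrt k$ if $\beta\le\epsilon^4$. This proves the claim.

*Step 3: a fixed point.* Choose $\epsilon$ so that $C\epsilon\le\eta$, and $\beta$ so that also $2/(p\sqrt n)\le\epsilon/2$. To each $(w,\tau)\in Q$, assign the set of $(w',\tau')\in Q$ satisfying

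$$\epsilon Lw'=-H(w,\tau),\qquad\tau'=\frac1{p\sqrt n\;u^Ty(c(w,\tau))}.$$

By Steps 1 and 2 and the bound $u^Ty\ge1/2$, this set is nonempty. It is convex, and the assignment has a closed graph. Kakutani's theorem gives a fixed point.

At the fixed point, $\tau>0$, so $c(w,\tau)$ is admissible, and it satisfies (4). By Lemma 14, the pattern is not controllable. For small $\beta$, the exceptional probabilities sum to at most $Ce^{-\beta k}$. ∎

## References

[1] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, 1979.

[2] T. Menara, G. Bianchin, M. Innocenti, and F. Pasqualetti, "On the number of strongly structurally controllable networks," *Proc. American Control Conference*, 2017.

[3] J. Jia, H. L. Trentelman, N. Charalampidis, and M. K. Camlibel, "Strong structural controllability of colored structured systems," arXiv:2003.02168.

[4] J. Jia, H. L. Trentelman, W. Baar, and M. K. Camlibel, "Strong structural controllability of systems on colored graphs," arXiv:1810.05580.

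[5] S. O'Rourke and B. Touri, "On a conjecture of Godsil concerning controllable random graphs," *SIAM J. Control Optim.*, vol. 54, 2016.

[6] K. Luh and S. O'Rourke, "Eigenvectors and controllability of non-Hermitian random matrices and directed graphs," arXiv:2004.10543.

[7] J. Kahn, J. Komlós, and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *J. Amer. Math. Soc.*, vol. 8, 1995.

[8] T. Tao and V. Vu, "On random ±1 matrices: Singularity and determinant," arXiv:math/0411095.

[9] G. Kozma and O. Zeitouni, "On common roots of random Bernoulli polynomials," arXiv:1109.2316.

[10] T. Tao, "Outliers in the spectrum of iid matrices with bounded rank perturbations," arXiv:1012.4818.

[11] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.

[12] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

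[13] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[14] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes*. AMS, 2009.

[15] H. Hopf, "Ein topologischer Beitrag zur reellen Algebra," *Comment. Math. Helv.*, vol. 13, 1941.

[16] A. M. Macbeath, "On measure of sum sets II. The sum-theorem for the torus," *Proc. Cambridge Philos. Soc.*, vol. 49, 1953.

[17] Z. D. Bai and Y. Q. Yin, "Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang," *Probab. Theory Related Fields*, vol. 73, 1986.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
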